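\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Complexity Dichotomy for Scheduling Platoons\\
Through a Fixed Intersection with Dedicated Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline scheduling of vehicle platoons through an unregulated intersection, with the objective of minimizing the maximum delay. Lanes are dedicated: each incoming lane has a single route. Besa Vial, Devanny, Eppstein and Goodrich solved this problem in polynomial time for merges of constantly many lanes and for two-way crossings, and proved it NP-complete for an intersection with an unbounded number of lanes. We determine its complexity for every fixed intersection with dedicated lanes. It is solvable in strongly polynomial time if the graph of lane conflicts can be built by two explicit operations, and it is NP-complete otherwise. The smallest hard intersections have five lanes. For integer data, every fixed intersection of this kind has a fully polynomial approximation scheme. We also reduce the strongly polynomial time bound for $n$ platoons at a two-way crossing from $O(n^{12})$ to $O(n^5\log^2 n)$, and solve merges of any number of lanes in $O(n\log n\log L)$ time for integer data with time horizon~$L$.
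\end{abstract}

\section{Introduction}

Autonomous vehicles can cross an intersection without signals, provided that an algorithm tells each of them when to go. If they travel in \emph{platoons} that may not be broken up, the algorithm faces a nonpreemptive scheduling problem. Each platoon occupies its route for a known time, platoons on one lane keep their order, and platoons on conflicting routes must take turns.

Besa Vial, Devanny, Eppstein and Goodrich~\cite{BDEG} studied how to minimize the maximum delay in this setting when all arrivals are known in advance. They treated several road layouts one at a time. Each of their layouts with a bounded number of lanes was tractable, and their hardness proof used a new lane for every number in an instance of \textsc{Partition}. A physical intersection, however, has a fixed set of lanes, and only the traffic varies. We therefore ask which fixed intersections can be scheduled optimally in polynomial time. We answer this question for all intersections with \emph{dedicated lanes}, in which the incoming lane of a platoon determines its route.

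\subsection{Related Work}

The closest work is~\cite{BDEG}. For $n$ platoons and time horizon $L$, it solves a Y merge in time $O(\min(n^2,n\log L))$, a $k$-way merge with constant $k$ in time $O(\min(n^{2k},n^k\log L))$, and a two-way crossing in time $O(\min(n^{12},n^6\log L))$. It proves NP-completeness for MULTI-CROSS, which combines a crossing with a merge of unboundedly many lanes, and it asks about merges alone when $k$ is unbounded. Earlier, Dasler and Mount~\cite{DM} had proved hardness for a grid of many intersections. We know of no previous hardness result for a fixed intersection in this model.

If the order within lanes is ignored, a merge is a single-machine maximum lateness problem in which each due date is the release time plus the processing time. Such instances belong to a class solved by Hoogeveen~\cite{Hoo} in $O(n^2\log n)$ time. Lane order is easy to restore, so the polynomial solvability of unbounded merges should be credited to that work. Our contribution for merges is the near-linear bound. Pei {\it et al.}~\cite{Pei} give a polynomial dynamic program for a four-approach intersection, but with uniform safety gaps and with total passing time as the objective.

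Van Bevern {\it et al.}~\cite{vB} show that scheduling three chains of jobs on two identical machines is weakly NP-hard. Our reductions share with theirs the idea of distributing small amounts of work between two long sequences of jobs. Here there are no machines, and the two sequences have to be enforced by lane conflicts. Dvo\v{r}\'ak {\it et al.}~\cite{Dvo} study few chains with time windows on one machine. Bodlaender {\it et al.}~\cite{BHL} study tree-like conflict graphs whose vertices are individual jobs.

\subsection{Our Contributions}

We describe an intersection with dedicated lanes by its graph of lane conflicts, and define a class of \emph{decomposable} graphs. Our main result, Theorem~\ref{thm:main}, is that scheduling is strongly polynomial for every fixed decomposable graph and NP-complete for every other fixed graph.

This strengthens both the positive and the negative results of~\cite{BDEG}. The tractable class contains merges, two-way crossings, and MULTI-CROSS with a fixed number of lanes. More generally, it contains all cographs and all complements of bipartite graphs. Hardness, on the other hand, already occurs with five lanes, and it occurs for a natural four-way intersection with left-turn lanes. The hardness is only weak: for integer data, every fixed conflict graph admits a fully polynomial approximation scheme (Theorem~\ref{thm:fptas}).

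We also give faster algorithms for the original layouts. A $k$-way merge with integer data takes $O(n\log n\log L)$ time, even if $k$ is part of the input (Theorem~\ref{thm:merge}). A two-way crossing takes $O(n^5\log^2 n)$ time, or $O(n^4\log n\log L)$ time for integer data (Theorem~\ref{thm:cross}). From~\cite{BDEG} we take the approach of computing earliest finishing times for initial parts of the traffic and then applying parametric search.

\section{Definitions}

An intersection is a graph $H$, the \emph{conflict graph}, whose $k$ vertices are the lanes. A merge is a complete graph, and a two-way crossing is a four-cycle. Platoon $j$ has a lane, a \emph{release time} $r_j$, and a \emph{length} $p_j>0$. We write $f_j=r_j+p_j$. On each lane, the intervals $(r_j,f_j)$ are disjoint, and so they order the platoons of that lane. Two platoons \emph{conflict} if their lanes are equal or adjacent.

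A schedule gives each platoon a start time $s_j\ge r_j$. It is \emph{valid} if conflicting platoons have disjoint intervals $(s_j,s_j+p_j)$ and each lane keeps its order.\footnote{The same-lane condition in the list of~\cite{BDEG} is printed with the release time of the leading platoon in place of its crossing time. We follow the accompanying text and algorithms, in which platoons on a lane remain disjoint.} The \emph{delay} of $j$ is $s_j-r_j$, and $d^*$ is the least possible maximum delay. Given $d\ge0$, a valid schedule is \emph{feasible} if all delays are at most $d$.

For \emph{integer data}, release times and lengths are nonnegative integers, and the horizon $L$ is the largest release time plus the total length. Then $d^*$ is an integer between $0$ and $L$. A \emph{prefix} of a set of platoons consists of an initial part of each lane. There are at most $(n+1)^k$ prefixes. Running times count arithmetic operations and comparisons.

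Two disjoint vertex sets are \emph{complete} to each other if all edges between them are present, and \emph{anticomplete} if none are. A vertex outside $X$ is \emph{mixed} on $X$ if it has both a neighbor and a non-neighbor in $X$. A set on which no vertex is mixed is a \emph{module}. A graph is \emph{decomposable} if one of the following holds.
\begin{itemize}
\item[(D1)] It is the disjoint union of two nonempty decomposable graphs.
\item[(D2)] Its vertices can be partitioned into a possibly empty clique $K$ and $g\ge0$ proper subsets $V_1,\dots,V_g$, where the $V_i$ are modules, are pairwise complete to each other, and induce decomposable graphs.
\end{itemize}
Taking $g=0$ gives the complete graphs. Taking $K=\emptyset$ gives joins, so every cograph (a graph built from single vertices by disjoint unions and joins) is decomposable. Taking single vertices for the $V_i$ gives the complements of bipartite graphs.

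\section{Polynomial-time Algorithms}

We first reduce optimization to deciding feasibility. We then treat merges, two-way crossings, and general decomposable intersections.

\subsection{Parametric search}

We use the following form of Megiddo's technique~\cite{Meg}.

\begin{lemma}\label{lem:param}
Suppose that an algorithm finds a feasible schedule, or reports that none exists, in time $D$. For integer data, an optimal schedule can then be found in time $O(D\log L)$.

Suppose also that the algorithm uses $d$ only in tests $c\le d$, and that these form $R$ rounds, with the numbers $c$ of each round known when the round begins. Then, for arbitrary data, an optimal schedule can be found in time $O(RD\log D)$.
\end{lemma}

\begin{proof}
The first claim follows by binary search. For the second, check whether $d^*=0$. If not, simulate the algorithm, answering each test by whether $c<d^*$. This holds for negative $c$, and is otherwise decided by one real run with parameter $c$. After sorting, $O(\log D)$ real runs answer a whole round.

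Let $c_0$ be the least tested number that is at least $d^*$, or $\infty$ if there is none. The simulation agrees with a real run for $d$ slightly below $d^*$, so it rejects. If $c_0>d^*$, it would also agree with the real run for $d=d^*$, which accepts. Hence $c_0=d^*$, and one more run gives the schedule.
\end{proof}

\subsection{Multiway merges}

For a merge, it suffices to consider $n+1$ prefixes, however many lanes there are.

\begin{lemma}\label{lem:merge}
For a merge of any number of lanes, a feasible schedule can be found, or shown not to exist, in time $O(n\log n)$.
\end{lemma}

\begin{proof}
Number the platoons so that $f_1\le\dots\le f_n$, and ignore lane order for now. Platoon $j$ must finish by $f_j+d$. For $i<j$, the \emph{group} $(i,j)$ is the sequence $j,i+1,\dots,j-1$, run without gaps.

A standard earliest-deadline exchange turns any feasible schedule into a sequence of groups $(0,j_1),(j_1,j_2),\dots$ without making it end later. When the first platoon $j_1$ finishes, all platoons $l<j_1$ have been released. Move them up behind $j_1$, one at a time in increasing order. The platoons overtaken by $l$ are postponed by $p_l$. They still finish by the old finishing time of $l$, and their deadlines are no earlier than that of $l$. Repeat with the remaining platoons.

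Let $T_j$ be the earliest finishing time of a feasible schedule for $1,\dots,j$, and let $T_0=\min_l r_l$. This sequence is nondecreasing. Put $W_j=p_1+\dots+p_j$. When computing $T_j$, write $M_i=\max_{i<l<j}(W_l-f_l)$, with $M_{j-1}=-\infty$. A last group $(i,j)$ can start at $\max(T_i,r_j)$, so
\[
T_j=W_j+\min\{u_i : i<j,\ u_i+p_j+M_i\le d\},
\qquad u_i=\max(T_i,r_j)-W_i,
\]
provided that this value is at most $f_j+d$. If it is larger, the instance is infeasible.

Let $h<j$ be the last index with $T_h\le r_j$. For $i<h$ we have $u_i\ge u_h$ and $M_i\ge M_h$, so these indices can be ignored. For $i>h$ we have $u_i=U_i$, where $U_i=T_i-W_i$ does not depend on $j$. Retire an index $i$ as soon as a later index $i'$ has $U_{i'}\le U_i$; whenever $i>h$, the choice $i'$ is at least as good as $i$. The surviving indices form a stack on which $U_i$ increases. It therefore suffices to try $h$, $j-1$, and the first surviving $i$ with $h<i<j-1$ and $U_i+M_i\le d-p_j$.

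Keep the keys $U_i+M_i$ for $i<j-1$ in a segment tree with range additions and range minima, with key $\infty$ for retired indices. The values $M_i$ are nonincreasing in $i$, and advancing $j$ raises a suffix of them to a common value. If we store the intervals of equal $M_i$ on a stack, these changes require $O(n)$ tree updates in total. We find $h$ and $M_h$ by binary search, and the third candidate by a search in the tree. The total time is $O(n\log n)$.

It remains to restore lane order. If a group $(i,j)$ has $i+1<j$ and $f_{i+1}\le r_j$, swap its first two platoons. This is feasible, and it splits the group into $(i,i+1)$ and $(i+1,j)$. After at most $n$ swaps, $j$ precedes a platoon $l<j$ only when $f_l>r_j$, which is impossible for two platoons on one lane.
\end{proof}

\begin{theorem}\label{thm:merge}
For integer data, a merge of any number of lanes can be scheduled optimally in time $O(n\log n\log L)$.
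\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:param} and~\ref{lem:merge}.
\end{proof}

\subsection{Two-way crossing}

A two-way crossing has two roads of two lanes each. Two lanes are adjacent exactly when they belong to different roads. We keep the $O(n^4)$ states of~\cite{BDEG}, but enlarge the set of transitions so that the best one can be found by one-dimensional range queries.

\begin{lemma}\label{lem:cross}
For a two-way crossing, a feasible schedule can be found, or shown not to exist, in time $O(n^4\log n)$, with $O(n)$ rounds of tests against $d$.
\end{lemma}

\begin{proof}
For a prefix $S$, let $W_a(S)$ be its total length on lane $a$. We compute numbers $T(S)$ in order of $|S|$, starting from $T(\emptyset)=\min_j r_j$. Call $S$ \emph{live} if $T(S)-\min_{j\notin S}r_j\le d$. Set
\[
T(S)=\max\Bigl\{\max_{j\in S}f_j,\
\min\bigl[T(S')+\max\{W_a(S)-W_a(S'),\,W_b(S)-W_b(S')\}\bigr]\Bigr\}.
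\]
The minimum is over both roads $\{a,b\}$ and all live prefixes $S'$ that agree with $S$ on the other road and satisfy $|S'|<|S|$. We do not require $S'\subseteq S$.

If $T(S)$ is finite, then $S$ has a feasible schedule ending by $T(S)$. To see this, take such a schedule for the minimizing $S'$, delete the platoons outside $S$, and run the missing platoons as early as possible from time $T(S')$. The first new platoon on a lane has delay at most $d$ because $S'$ is live. Since the intervals $(r_j,f_j)$ on a lane are disjoint, the later delays are no larger. The last new platoon $j$ on lane $a$ ends at $\max\{f_j,T(S')+W_a(S)-W_a(S')\}$, and likewise for $b$. One of the two differences is positive, so $T(S)\ge T(S')$ as well.

Conversely, cut a feasible schedule of all platoons into phases that each use one road. Let $S_h$ be the prefix served in the first $h$ phases, and $t_h$ its finishing time, with $t_0=T(\emptyset)$. If $T(S_h)\le t_h$, then $S_h$ is live and the recurrence gives $T(S_{h+1})\le t_{h+1}$. So the full set receives a finite value.

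For each road $\{a,b\}$ and each prefix of the other road, store the live prefixes of smaller size in a balanced search tree, keyed by $\Delta(S')=W_a(S')-W_b(S')$. Maintain subtree minima of $T-W_a$ and of $T-W_b$. The inner maximum is attained by its first term exactly when $\Delta(S')\le\Delta(S)$. Thus two range queries per road evaluate $T(S)$ in time $O(\log n)$. The liveness tests for all prefixes of one size form a round.
\end{proof}

\begin{theorem}\label{thm:cross}
A two-way crossing can be scheduled optimally in time $O(n^5\log^2 n)$, and for integer data also in time $O(n^4\log n\log L)$.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:param} and~\ref{lem:cross}.
\end{proof}

\subsection{Decomposable intersections}

Fix $d$. For a set $S$ of platoons and a time $t$, let $F(S,t)$ be the least $t'\ge t$ such that $S$ has a feasible schedule within $[t,t']$, or $\infty$ if there is none. This is nondecreasing in $t$. We compute it by recursion on the decomposition of $H$. In case (D1), it is the maximum of the values for the two parts.

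In case (D2), call the platoons on $K$ \emph{clique platoons} and the others \emph{module platoons}. These two streams may overlap for a long time, so a partial schedule has two relevant finishing times. We will show that the clique stream needs only polynomially many start times, which leaves a single number to minimize. For a finite set $\Theta$, a schedule is \emph{$\Theta$-restricted} if all its clique platoons start at times in $\Theta$.

\begin{lemma}\label{lem:restricted}
In case (D2), the earliest finishing time of a feasible $\Theta$-restricted schedule of $S$ within $[t,\infty)$ can be computed using evaluations of $F$ on the graphs $H[V_i]$. The number of evaluations and other steps is polynomial in $(n+1)^k$ and $|\Theta|$.
\end{lemma}

\begin{proof}
Consider such a schedule for a prefix $S'$ of $S$. Its \emph{label} is $(S',j,\theta)$, where $j$ is its last clique platoon and $\theta$ is the start time of $j$. If there is no clique platoon, all references to $j$ and $\theta$ are omitted. A \emph{checkpoint} is a time $\tau\ge t$ by which all its module platoons have finished and all its clique platoons have started. Only $j$ can be running after a checkpoint.

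We process labels in order of $|S'|$, keeping the smallest checkpoint found for each. The empty prefix has checkpoint $t$. A \emph{move} from label $(S',j,\theta)$ with checkpoint $\tau$ produces a larger prefix by adding one or both of the following.
\begin{itemize}
\item A sequence $\sigma$ of clique platoons, with start times in $\Theta$ and delays in $[0,d]$. They do not overlap, they respect lane order, and none starts before $\max(\tau,\theta+p_j)$.
\item A set $B$ of platoons from a single $V_i$ that is anticomplete to the lanes used by $\sigma$. It is scheduled optimally from time $\tau_B$, where $\tau_B=\max(\tau,\theta+p_j)$ if the lane of $j$ is complete to $V_i$, and $\tau_B=\tau$ otherwise.
\end{itemize}
The new checkpoint is the later of $F(B,\tau_B)$ and the last start in $\sigma$, ignoring an absent part. Every move with a finite checkpoint preserves feasibility. A smaller $\tau$ allows all the same moves and yields checkpoints that are no later. Only the resulting label matters in the choice of $\sigma$. For each $B$, we find all these labels by a graph search that adds one clique platoon at a time. This gives the stated bound. We return the minimum of $\max(\tau,\theta+p_j)$ over the labels with $S'=S$.

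To prove optimality, take any feasible $\Theta$-restricted schedule of $S$ within $[t,\infty)$. Consider the connected components $(\alpha,\beta)$ of the union of the open intervals of its module platoons. The $V_i$ are pairwise complete, so the platoons $B$ of one component come from a single $V_i$. Form one step from $B$ and the clique platoons that start in $[\alpha,\beta)$. Let each remaining clique platoon be a step by itself, and order the steps by time.

We claim that each step is a move whose checkpoint is at most $\beta$ or, for a single clique platoon, at most its start time. By induction, the stored checkpoint is no later than the beginning of the step. This settles the case of a single clique platoon. For a component, note that a clique platoon meeting $(\alpha,\beta)$ overlaps a platoon of $B$. Since $V_i$ is a module, its lane is anticomplete to $V_i$. Hence $\sigma$ is allowed. For the same reason, if the lane of the previous clique platoon $j$ is complete to $V_i$, then $j$ finishes by $\alpha$. So $\tau_B\le\alpha$ and $F(B,\tau_B)\le\beta$, proving the claim. The returned value is therefore at most the finishing time of the given schedule.
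\end{proof}

Let $\Theta(S)$ be the set of all numbers $\tau+w$ of the following form. The time $\tau$ is a release time in $S$, or a finite value $F(S_0,t)$ for a proper prefix $S_0$ of $S$. The number $w$ is the total length of $C'\setminus C$, where $C\subseteq C'$ are prefixes of the clique platoons of $S$. Then $|\Theta(S)|\le(n+1)^{O(k)}$.

\begin{lemma}\label{lem:theta}
In case (D2), if $F(S,t)$ is finite, it is attained by a $\Theta(S)$-restricted schedule.
\end{lemma}

\begin{proof}
We use induction on $|S|$; the empty set is trivial. Choose an inclusion-maximal proper prefix $S_0$ such that
\[
F\bigl(S\setminus S_0,\,F(S_0,t)\bigr)=F(S,t).
\]
The empty prefix satisfies this equation. For any prefix, the left side is at least the right side, because the two schedules can be concatenated. Put $\tau=F(S_0,t)$. Among the schedules attaining $F(S\setminus S_0,\tau)$, take one with the least sum of start times. Each of its platoons starts at $\tau$, at its release time, or at the end of a conflicting platoon.

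Suppose that a clique platoon on lane $v$ starts at the time $\tau'$ at which a conflicting module platoon on lane $u\in V_i$ ends. Every lane of $K\cup V_i$ is equal or adjacent to $v$, and every other lane is adjacent to $u$. So no platoon is partway across at time $\tau'$. Let $S_1$ consist of $S_0$ and the platoons finished by $\tau'$. Then $S_0\subsetneq S_1\subsetneq S$, $F(S_1,t)\le\tau'$, and $F(S\setminus S_1,\tau')\le F(S,t)$. Thus $S_1$ also satisfies the equation, contrary to maximality.

Consequently each clique platoon starts at $\tau$, at its release time, or at the end of the preceding clique platoon. Following these equalities backwards shows that its start time lies in $\Theta(S)$. Finally, prepend the schedule of $S_0$ given by induction, noting that $\Theta(S_0)\subseteq\Theta(S)$.
\end{proof}

\begin{theorem}\label{thm:decomp}
For every fixed decomposable conflict graph with $k$ lanes, an optimal schedule can be found in strongly polynomial time $n^{O(k^2)}$.
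\end{theorem}

\begin{proof}
In case (D2), compute $F(S',t)$ for all prefixes $S'$ of $S$ in order of size. The earlier values determine $\Theta(S')$, and Lemmas~\ref{lem:restricted} and~\ref{lem:theta} then give $F(S',t)$. This takes $n^{O(k)}$ steps and recursive calls. The recursion has depth at most $k$, and schedules are recovered by storing the choices made. The instance is feasible exactly when $F$ is finite for the set of all platoons and $t=\min_j r_j$.

Every number computed is an integer combination of input numbers with coefficients $O(k)$. The parameter $d$ occurs only in tests $\theta-r_j\le d$. Apply Lemma~\ref{lem:param} with one test per round.
\end{proof}

\subsection{Approximation for other intersections}

Standard rounding applies to any fixed conflict graph. A related pseudopolynomial dynamic program for few chains, due to Servakh, is described in~\cite{vB}.

\begin{theorem}\label{thm:fptas}
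For any conflict graph with $k$ lanes, integer data, and $0<\varepsilon\le1$, a valid schedule with maximum delay at most $(1+\varepsilon)d^*$ can be found in time $(n/\varepsilon)^{O(k)}\log L$.
\end{theorem}

\begin{proof}
Check directly whether $d^*=0$. For an integer $d\ge1$, let $\eta=\varepsilon d/n$. Build schedules by appending one platoon at a time, respecting lane order. Give it the least delay in $\{0,\eta,2\eta,\dots\}$ that places it after all conflicting platoons already appended. Discard the schedule if this delay exceeds $(1+\varepsilon)d$. The possible continuations depend only on the prefix and on the last delay on each lane, so there are $(n/\varepsilon)^{O(k)}$ states to search.

If we append platoons in the order in which they start in an optimal schedule, then by induction the $h$th starts at most $h\eta$ later than it does there. Thus the search succeeds whenever $d\ge d^*$. Binary search finds a successful $d$ such that $d=1$ or $d-1$ fails. In either case $d\le d^*$.
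\end{proof}

\section{Hardness}

We now show that every conflict graph not covered by Theorem~\ref{thm:decomp} gives an NP-complete problem. Lanes can be left empty, so it suffices to find a hard induced subgraph. We use three kinds of \emph{obstructions}, all of them connected.
\begin{itemize}
\item An \emph{odd antihole} is the complement of an odd cycle of length at least five.
\item There are three \emph{small obstructions}. The first is the path $P_5$, with vertices $a,b,z,c,e$ in order. The \emph{bull} is this path with the extra edge $bc$. The graph $A$ is this path with the extra edge $ac$ and a new vertex $a^*$ adjacent only to $a$.
\item A \emph{twinned graph} is obtained from a base graph with two marked vertices $u,v$ by replacing them with modules $\{u,u'\}$ and $\{v,v'\}$, each consisting of two nonadjacent vertices. There are three types:
\begin{itemize}
\item[(T1)] the base is the complement of a path $y_0y_1\dots y_g$ with $g\ge3$ odd, and $(u,v)=(y_0,y_g)$;
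\item[(T2)] the base is the path $abce$, and $(u,v)=(a,e)$;
\item[(T3)] the base is the path $abce$, and $(u,v)=(a,c)$.
\end{itemize}
\end{itemize}

A graph with at least four vertices is \emph{prime} if its only nonempty modules are single vertices and the whole vertex set. The next lemma is the complemented form of a result of Olariu~\cite{Ola}. We include a proof, which uses the notion of $p$-connectedness of Jamison and Olariu~\cite{JO}.

\begin{lemma}\label{lem:olariu}
A prime graph $Q$ with three pairwise nonadjacent vertices contains an induced small obstruction.
\end{lemma}

\begin{proof}
Suppose not. The complement $G$ of $Q$ is prime, has a triangle, and has no induced bull or complement of $P_5$. We first work in $G$, using the fact that a vertex mixed on a connected set is mixed on one of its edges.

Take a maximal connected set $X$ with $|X|\ge2$ that is complete to some vertex $w$. Some vertex is mixed on $X$, and by maximality it is not adjacent to $w$. So $G$ contains a triangle and a vertex adjacent to exactly one of its corners.

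We may therefore choose a new maximal connected set $X$, with $|X|\ge2$, for which there are adjacent vertices $w,y$ with $w$ complete and $y$ anticomplete to $X$. Some $z\notin X$ is adjacent to $x_1$ but not to $x_2$, for an edge $x_1x_2$ of $X$. If $z$ were not adjacent to $w$, then $\{w,x_1,x_2,y,z\}$ would induce a bull or the complement of $P_5$. So $z$ is adjacent to $w$, and by maximality also to $y$. Now $x_2x_1zy$ is an induced path complete to $w$. Hence $Q$ has an induced four-vertex path anticomplete to $w$.

We now work in $Q$. A set $X$ is \emph{$p$-connected} if, for each partition of $X$ into two nonempty parts, some induced four-vertex path in $X$ meets both parts. Extend the path just found to a maximal $p$-connected set $X$ anticomplete to $w$. Some vertex $z$ is mixed on $X$, and hence on an induced path $1234$ in $X$. Its neighborhood on the path is not $\{2,3\}$, as that gives a bull. Up to reversal, the other possibilities are as follows.
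\begin{center}
\begin{tabular}{lll}
neighbors of $z$ & induced path & obstruction if $z$ is adjacent to $w$\\\hline
$\{1\}$ or $\{1,4\}$ & $z123$ & $P_5$ on $w,z,1,2,3$\\
$\{2\}$ or $\{1,2\}$ & $z234$ & $P_5$ on $w,z,2,3,4$\\
$\{1,3\}$ & $1z34$ & $A$ on $w,z,1,2,3,4$\\
$\{1,2,3\}$ & $1z34$ & bull on $w,z,2,3,4$\\
$\{1,2,4\}$ & $1z43$ & bull on $w,z,1,2,3$
\end{tabular}
\end{center}
In every case $X\cup\{z\}$ is $p$-connected and anticomplete to $w$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:structure}
A graph $H$ with no induced obstruction is decomposable.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. A single vertex is a clique. If $H$ is disconnected, apply (D1). If its complement is disconnected, apply (D2) with $K=\emptyset$. Otherwise we use Gallai's theorem~\cite{Gal}: if a graph with at least two vertices and its complement are both connected, then its maximal proper modules partition its vertices, and one representative from each induces a prime graph. Let $Q$ be this prime graph and $G$ its complement. Both are connected.

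By Lemma~\ref{lem:olariu}, $G$ has no triangle. It has no longer induced odd cycle either, so it is bipartite. Each of its two sides is a clique of $Q$. If all modules represented on one side are cliques, let $K$ be their union and let the $V_i$ be the other modules. Then (D2) applies.

Otherwise there are vertices $u,v$ on opposite sides whose modules each contain two nonadjacent vertices. If $u$ and $v$ are nonadjacent in $G$, a shortest path between them is induced and has odd length at least three. This gives an obstruction of type (T1).

If $uv$ is an edge of $G$, it lies on an induced four-vertex path of $G$. Indeed, if some vertex lies outside $N_G(u)\cup N_G(v)$, a vertex at distance two from $\{u,v\}$ gives such a path. If not, then $N_G(u)$ and $N_G(v)$ are the two sides. Since $Q$ is connected, some pair of vertices on opposite sides is nonadjacent in $G$, and this pair gives a path with middle edge $uv$. In $Q$, the four vertices induce a path on which $u$ and $v$ are nonadjacent. Up to symmetry, this gives an obstruction of type (T2) or (T3).
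\end{proof}

For the reductions, it is convenient to have individual deadlines. In the problem \textsc{Deadline}$(H)$, each lane carries a sequence of \emph{jobs} with positive integer lengths and deadlines, all available at time $0$. A schedule is feasible if it respects lane order, keeps conflicting jobs disjoint, and finishes each job by its deadline. A common delay bound can simulate these deadlines, by means of an initial traffic jam.

\begin{lemma}\label{lem:jam}
If $H$ is connected and has at least two vertices, then \textsc{Deadline}$(H)$ reduces in polynomial time to deciding feasibility for platoons on $H$.
\end{lemma}

\begin{proof}
Work backwards along each lane, lowering deadlines so that $D_j\le D_{j'}-p_{j'}$ whenever $j'$ directly follows $j$. This does not change the answer. We may assume that $D_j\ge p_j$ for all $j$, since otherwise the answer is no. Put $d=\max_jD_j$, and turn job $j$ into a platoon with release time $r_j=D_j-p_j-d\in[-d,0]$. The intervals $(r_j,f_j)$ on each lane are disjoint and correctly ordered. Platoon $j$ has delay at most $d$ exactly when it finishes by $D_j$. It remains to prevent these platoons from starting before time $0$.

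Write $N[I]$ for a set $I$ together with its neighbors. Choose an edge $vw$ and let $I_1=\{v\}$. If $N[I_h]$ is not the whole graph, some vertex in it has a neighbor outside it. Extend that vertex to a maximal independent set $I_{h+1}$ of the subgraph induced by $N[I_h]$. Then $I_{h+1}\subseteq N[I_h]\subsetneq N[I_{h+1}]$. So $N[I_g]$ contains all lanes for some $g\le k$.

Put $t_h=-2d(g-h)$. On $w$, add a platoon of length $3d$ released at $t_0-3d$. For $1\le h\le g$, add on each lane of $I_h$ a platoon of \emph{level} $h$, of length $2d$ and released at $t_{h-1}-d$. The intervals $(r_j,f_j)$ on each lane are still disjoint.

In a feasible schedule, the platoon of length $3d$ covers $(t_0-2d,t_0)$. This forces the platoon of level $1$ to start exactly at $t_0$. Inductively, each platoon of level $h+1$ must start in $[t_h-d,t_h]$ and conflicts with one that occupies $(t_h-2d,t_h)$, so it starts at $t_h$. Level $g$ therefore blocks every lane during $(-2d,0)$, and no job starts before $0$.

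Conversely, run the platoon of length $3d$ without delay and each level $h$ during $(t_{h-1},t_h)$. This is feasible and clears the intersection at time $0$, so any feasible schedule of the jobs can follow. A common shift makes all release times nonnegative.
\end{proof}

The next three lemmas reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}. Scale its positive numbers $x_1,\dots,x_m$ so that their sum is $2q$, where $q=1/4$. The question is whether some index set $I$ has $\sum_{i\in I}x_i=q$. At the end of each construction, we multiply all times by a common denominator.

\begin{lemma}\label{lem:antihole}
\textsc{Deadline}$(H)$ is NP-hard for every odd antihole $H$.
\end{lemma}

\begin{proof}
Let the lanes be $y_0,\dots,y_{2g}$, with two lanes nonadjacent exactly when they are cyclically consecutive. Put $m+1$ jobs on $y_0$ and $m$ jobs on every other lane. The first and last jobs on $y_0$ have length $1$, the $i$th job on $y_1$ has length $2+x_i$, and all other jobs have length $2$. With $N=m(2g+1)$, the total length is $2N+2q$. Every deadline is $N+q$.

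In a feasible schedule, no three jobs run at once. The job intervals can therefore be split into two classes of pairwise disjoint intervals. Each class has total length exactly $N+q$. Comparing fractional parts shows that the $x_i$ in one class sum to $q$.

Conversely, let $I$ be a solution. List the jobs in positions $0,\dots,N$, starting with the first job of $y_0$ and continuing with $m$ rounds. Each round is either $y_1,\dots,y_{2g},y_0$ or $y_{2g},\dots,y_1,y_0$. The two choices put $y_1$ in positions of opposite parity. Choose round $i$ so that this position is even exactly when $i\in I$. Run the even positions back to back from time $0$, and do the same with the odd positions. Both sequences end at $N+q$. The job in position $h$ lies within $[h-1,h+1+q]$, so it can overlap only the jobs in positions $h\pm1$. It does not conflict with those jobs, and lane order is respected.
\end{proof}

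\begin{lemma}\label{lem:small}
\textsc{Deadline}$(H)$ is NP-hard for each small obstruction $H$.
\end{lemma}

\begin{proof}
For $P_5$ and the bull, let $a^*$ be another name for $a$. We build two sequences of jobs, called \emph{tracks}, each with $m$ periods. Write $a(p)$ for a job of length $p$ on lane $a$. With $\lambda=2i+4$, period $i$ is
\[
\begin{array}{ll}
\text{left track:}& b(\lambda),\ a(3),\ b(1),\ a(1),\ a^*(\lambda+1),\ a(1);\\
\text{right track:}& e(\lambda+6),\ c(1),\ e(3),\ c(\lambda-5),\ e(2).
\end{array}
\]
Both lines have length $2\lambda+7$. The \emph{nominal} schedule runs each track without gaps from time $0$. The deadline of each job is its nominal finishing time plus $q$. On lane $z$, put jobs $Z_1,\dots,Z_m$ of lengths $3+x_i$, with the same deadline as the last track jobs.

Measured from the start of a period, the jobs on $b$ and $c$ nominally occupy
\[
[0,\lambda],\qquad[\lambda+3,\lambda+4],\qquad[\lambda+6,\lambda+7],\qquad[\lambda+10,2\lambda+5].
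\]
They leave gaps of lengths $3,2,3,2$. The first gap lies between two jobs on $b$, and the third between two jobs on $c$. Call these the left and right \emph{slots}. Conflicting jobs of different tracks are nominally at least one unit apart.

Given a solution $I$, start $Z_i$ at the beginning of the left slot of period $i$ if $i\in I$, and of the right slot otherwise. Lengthen that slot by postponing the rest of its track by $x_i$. Each track is postponed by $q$ in total, so the result is feasible.

Conversely, take a feasible schedule. We show by induction that each track runs in its listed order. Suppose its first $h\ge1$ jobs do. Each of them is then between $0$ and $q$ later than nominal. The next job $J$ conflicts with the $h$th, so we need only show that it cannot run before the $h$th. If $J$ conflicts with all $h$ jobs, there is no room, since they leave gaps of length at most $q$. Otherwise $H=A$, and $J$ is on $b$ or $a^*$. If $J$ is the job $b(1)$, lane order puts it after the $(h-1)$st job, and again there is no room. In the remaining case, $J$ is at least one unit longer than every earlier job on $b$ or $a^*$. It must avoid the jobs on $a$, which are every second job of the track. Each gap that they leave before the $h$th job is at most $q$ longer than one earlier job on $b$ or $a^*$, so $J$ does not fit.

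Thus, along each track, the lateness relative to the nominal schedule is nondecreasing and lies in $[0,q]$. Every gap between the jobs on $b$ and $c$ is within $q$ of its nominal length. So each $Z_i$ lies in a slot, and no slot holds two of them. A slot holding $Z_i$ increases the lateness of its track by at least $x_i$. The $x_i$ assigned to each track therefore sum to at most $q$, and hence to exactly $q$.
\end{proof}

\begin{lemma}\label{lem:twin}
\textsc{Deadline}$(H)$ is NP-hard for every twinned graph $H$.
\end{lemma}

\begin{proof}
The base graph splits into two cliques, which we call \emph{sides}. One contains $u$ and the other $v$. We use a \emph{gadget}: an integer instance on the base graph with total length $T$ on each side and all deadlines at most $T$. It has one designated \emph{long} job on $u$, of length $\ell_u$, and one on $v$, of length $\ell_v$.

A \emph{pattern} is a feasible schedule of the gadget. It keeps both sides busy throughout $[0,T]$. For $w\in\{u,v\}$, a \emph{run} on $w$ is a maximal interval in which lane $w$ is busy. A pattern \emph{favors} $w$ if the run containing the long job on $w$ contains another job too. We require three properties.
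\begin{itemize}
\item[(G1)] In any concatenation of patterns, a run on $w$ containing a long job stays within one pattern and is shorter than $2\ell_w$. Every other run on $w$ is shorter than $\ell_w$.
\item[(G2)] No pattern favors both $u$ and $v$.
\item[(G3)] There are patterns $\Pi_u$ and $\Pi_v$, favoring $u$ and $v$ respectively, such that in any concatenation of them, conflicting jobs on opposite sides are at least one unit apart.
\end{itemize}

\emph{The reduction.} Put $m$ copies of the gadget on the lanes in order, and add $(i-1)T+q$ to the deadlines of copy $i$. Call these the base jobs. On $u'$ put jobs $U_1,\dots,U_m$ of lengths $\ell_u+x_i$, and on $v'$ put jobs $V_1,\dots,V_m$ of lengths $\ell_v+x_i$. These jobs have deadline $mT+q$.

Let $I$ be a solution. For $i\in I$, use $\Pi_v$ for copy $i$ and insert idle time $x_i$ on the side of $u$, directly after its long job. For $i\notin I$, use $\Pi_u$ and do the same on the side of $v$. Start $U_i$ and $V_i$ at the beginnings of the runs containing the long jobs of copy $i$. On the favored lane $w$, the run has length at least $\ell_w+1$, so the extra job fits. On the other lane, it fits because of the idle time. Each side is postponed by $q$ in total. All deadlines are met, and (G3) excludes collisions between the sides.

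Conversely, take a feasible schedule. On each side, the base jobs leave exactly $q$ idle time in $[0,mT+q]$. Removing this idle time moves each base job earlier by at most $q$, to an integer start time. It creates no collision, because an overlap of integer intervals has length at least one and would have been present before. The first $i$ copies now finish by $iT$, so they fill $[0,iT]$ on each side. The base jobs thus form a concatenation of patterns.

In the original schedule, $U_i$ avoids all base jobs on the side of $u$ that are not on $u$. Each gap between those jobs consists of at most one run of the concatenation, together with idle time. By (G1), only the $m$ gaps containing long jobs can hold a job $U_i$, and each holds at most one. By lane order, $U_i$ lies in the $i$th such gap. If pattern $i$ does not favor $u$, this gap contains at least $x_i$ idle time. The same reasoning applies to $v$. By (G2), we can charge each $x_i$ to the idle time of one side, using different gaps for different $i$. Each side receives at most $q$, which gives a solution of \textsc{Partition}.

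\emph{The gadget for (T1).} The sides are the even and the odd $y_h$. Let $\ell_u=\ell_v=\ell=4g$. For $1\le h\le g$, \emph{step} $h$ is a time unit in which $y_{h-1}$ and $y_h$ are busy. With exponents denoting repetition, consider the step sequences
\begin{align*}
\Pi_u:&\quad (2,\dots,g-1),\ g,\ (g-1,\dots,2),\ 1^{1+\ell},\ (2,\dots,g-1),\ g^{\ell},\ (g-1,\dots,2),\\
\Pi_v:&\quad 2,\ 1,\ (2,\dots,g-1),\ g^{1+\ell},\ (g-1,\dots,2),\ 1^{\ell},\ 2,
\end{align*}
where in $\Pi_v$ every occurrence of a step $h$ with $3\le h\le g-1$ is doubled. Both sequences use steps $1$ and $g$ exactly $1+\ell$ times, and every other step four times. Let $T$ be their common length.

Each of $u$ and $v$ gets a unit job followed by its long job. Every other lane gets one unit job for each time unit in which it is busy. The first jobs on $y_1$ and $y_2$ have deadline $1$, the unit jobs on $u$ and $v$ have deadline $\ell$, and all other jobs have deadline $T$. In both sequences, the unit jobs on $u$ and $v$ finish by $4(g-2)+2<\ell$. So both sequences are patterns.

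Every pattern begins with $y_1$ and $y_2$, so runs stay within patterns and have length $1$, $\ell$ or $\ell+1$. This is (G1). If a pattern favored both $u$ and $v$, their runs of length $\ell+1$ would be disjoint, since $u$ and $v$ are adjacent. The unit job of the later run would miss its deadline. This is (G2). Consecutive steps differ by at most one, also across the boundary of two sequences, and this gives (G3).

\emph{The gadgets for (T2) and (T3).} The sides are $\{a,b\}$ and $\{c,e\}$. In the lists below, long jobs are underlined. The deadline of a job is its finishing time in the listed order, except that two jobs in braces share the later deadline.
\[
\begin{array}{lll}
\text{(T2)},\ T=13:& \{a(2),b(1)\},\ \underline{a(6)},\ b(1),\ a(3);
 & \{e(2),c(1)\},\ \underline{e(8)},\ c(1),\ e(1).\\[4pt]
\text{(T3)},\ T=17:& a(5),\ \{a(2),b(1)\},\ \underline{a(8)},\ b(1);
 & e(1),\ \underline{c(3)},\ \{c(2),e(3)\},\ e(8).
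\end{array}
\]
The deadlines force the listed order, apart from the order within braces. The only edge between the sides is $bc$.

In (T2), runs with a long job have length at most $8$ on $a$ and $10$ on $e$, and other runs at most $5$ and $3$. In (T3), the corresponding bounds are $10$ on $a$ and $5$ on $c$, and then $7$ and $2$. No run with a long job touches an end of its pattern. This is (G1).

Favoring both lanes in (T2) puts both $b$ and $c$ at $[0,1]$. In (T3), it puts $b$ at $[5,6]$ and $c(2)$ at $[4,6]$. Both are collisions, so (G2) holds. Finally, (G3) follows from the busy intervals of $b$ and $c$:
\[
\begin{array}{l|ll}
 & b & c\\\hline
\text{(T2)},\ \Pi_u & [0,1],\ [9,10] & [2,3],\ [11,12]\\
\text{(T2)},\ \Pi_v & [2,3],\ [9,10] & [0,1],\ [11,12]\\
\text{(T3)},\ \Pi_u & [5,6],\ [16,17] & [1,4],\ [7,9]\\
\text{(T3)},\ \Pi_v & [7,8],\ [16,17] & [1,6]
\end{array}
\]
This completes all three types.
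\end{proof}

\begin{theorem}\label{thm:main}
Fix an intersection with $k$ dedicated lanes and conflict graph $H$. If $H$ is decomposable, a schedule minimizing the maximum delay can be found in strongly polynomial time $n^{O(k^2)}$. Otherwise, deciding whether $d^*\le d$ for integer data is NP-complete.
\end{theorem}

\begin{proof}
The first statement is Theorem~\ref{thm:decomp}. For the second, the integer start times of an optimal schedule form a certificate, so the problem is in NP. By Lemma~\ref{lem:structure}, $H$ has an induced obstruction. Its deadline problem is NP-hard by Lemma~\ref{lem:antihole}, \ref{lem:small} or~\ref{lem:twin}. Apply Lemma~\ref{lem:jam} to the obstruction, and leave the other lanes of $H$ empty.
\end{proof}

The only obstructions with at most five vertices are $P_5$, the bull, and the five-cycle. These three intersections are NP-complete, and all others with at most five dedicated lanes are polynomial.

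As a larger example, take four approaches, numbered modulo $4$, each with a through lane $t_i$ and a left-turn lane $l_i$. If the pairs allowed to move together are exactly $t_it_{i+2}$, $l_il_{i+2}$ and $t_il_i$, the conflict graph is a cograph, and scheduling is polynomial. Now add separate exit lanes, so that each $t_i$ may also move together with the left turn $l_{i+1}$ that leaves by the same road. Then $l_0,t_0,l_1,t_1,l_2$ induce a five-cycle, and the problem becomes NP-complete.

\section{Conclusion and Future Work}

For a fixed intersection with dedicated lanes, decomposability of the conflict graph decides whether minimizing the maximum delay is polynomial or NP-hard, and the hard cases can still be approximated arbitrarily well. Our classification does not cover shared lanes, on which successive platoons may take different routes. Extending it to that setting is a natural next step. It also remains open whether the exponent $O(k^2)$ in Theorem~\ref{thm:decomp} can be reduced to $O(k)$, and whether two-way crossings can be solved substantially faster than $n^4$.

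\end{document}
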